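# How Short Can the Cycles Be? Sharp Sample Complexity of Convex Cycle Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Xie learn a causal graph from binary time series by linearly penalizing the cycles of length at most three in a pilot estimate. We ask how much data makes such short cycles enough. Consider $n$ nodes, horizon $T=n^{\beta}$, and a penalty on cycles of length at most $L$, with the second stage restricted to the pilot support. For bounded-degree networks with decaying dependence, the threshold for exact recovery is
$$\beta_L(r)=\max\Big\{\frac{2r}{r+L-2},\ 2-\frac2r\Big\},$$
where $r$ is the odds ratio between the most and least frequent events. The threshold does not depend on the link function. For $L=3$ it is sharp for every acyclic model in our class, and for every $L$ it is sharp in the worst case. Above the threshold, the method even recovers graphs that contain cycles. Without the restriction to the pilot support, it fails for every $\beta<2$.

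## 1 Introduction

Learning a directed acyclic graph (DAG) from time series is a basic task in causal discovery, and its usual continuous formulation is non-convex (Zheng et al., 2018). Wei and Xie (2023) proposed a convex alternative. They compute a non-negative pilot estimate from a variational inequality (VI), list its cycles of length at most three, and refit with a linear penalty on those cycles. The method recovers structure well in their experiments, but their theory covers only the pilot.

It is not clear why this should work. Removing triangles does not make a graph acyclic, and an acyclic graph can still have many false edges. Moreover, a false edge that lies on no short cycle receives no penalty.

In this work, we determine when short cycles suffice. The method works because *the false edges of the pilot form cycles with one another*. Each node receives about $\min(n,\sqrt T)$ false edges, so more data gives a denser pilot graph and shorter cycles. These edges come mostly from the rarest events, which makes a false edge into a frequent event hard to close into a cycle. Together the two effects give the exponent $\beta_L(r)$. Triangles need $T=n^{1+o(1)}$ when all rates are equal, and nearly $n^2$ when they are very unequal.

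*Literature.* The closest works are Wei and Xie (2023) and its extension by Wei et al. (2023), both built on the VI framework of Juditsky and Nemirovski (2019) and Juditsky et al. (2020). We know of no earlier support recovery theorem, positive or negative, for their penalty.

The regularizing effect of sign constraints is known from Meinshausen (2013) and Slawski and Hein (2013). Li et al. (2016) combine simplex constraints with the adaptive Lasso of Zou (2006). Those works bound estimation errors, whereas we need to know which false coefficients are positive and what graph they form. Our path counts adapt ideas on diameters and extensions in random graphs (Bollobás, 1981; Spencer, 1990) to dependent edges. The final step is a primal–dual witness argument (Wainwright, 2009).

Other methods recover related networks from logarithmically many observations (Katselis et al., 2016; Linkerhägner et al., 2026). Our threshold is therefore a property of cycle elimination, and not an information-theoretic limit.

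## 2 Background

### 2.1 Problem set-up

We take memory depth one, as in the experiments of Wei and Xie. Let $U_t^{(i)}$ be independent and uniform on $[0,1]$. We observe $y_0,\dots,y_T\in\{0,1\}^n$ from the stationary process
$$y_t^{(i)}=\mathbf 1\{U_t^{(i)}\le g(w_t^\top\theta_i^\star)\},\qquad w_t=(1,y_{t-1}),\quad \theta_i^\star=(\nu_i^\star,\alpha_{i1}^\star,\dots,\alpha_{in}^\star)\ge0. \tag{1}$$
The true graph $G^\star$ has an edge $j\to i$ when $\alpha^\star_{ij}>0$.

### 2.2 Pilot estimation with Variational Inequality

The VI for node $i$ is the optimality condition of the convex loss
$$Q_i(\theta_i)=\frac1T\sum_{t=1}^T\Big(\int_0^{w_t^\top\theta_i}g(s)\,ds-y_t^{(i)}w_t^\top\theta_i\Big).$$
The pilot $\hat\theta_i$ is any minimizer over $\theta_i\ge0$, the feasible region used in the implementation of Wei and Xie (2023, Appendix B.2). Its positive off-diagonal coefficients $\hat\alpha_{ij}$ form the pilot graph $\hat G$.

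## 3 Method

### 3.1 Cycle elimination up to length $L$

Fix $L\ge3$. For a directed cycle $\mathcal C$ of $\hat G$, let $\delta(\mathcal C)$ be the sum of its pilot weights minus the smallest one. Define
$$\pi_{ij}=\sum_{\mathcal C\ni(j\to i),\ 2\le|\mathcal C|\le L}\frac{|\mathcal C|}{\delta(\mathcal C)}.$$
For $L=3$ these are the off-diagonal penalty weights of Wei and Xie, whose sums over ordered tuples count each cycle $|\mathcal C|$ times.

### 3.2 Penalized estimator

We study the solutions $\tilde\theta$ of
$$\min_{\theta\ge0}\ \sum_iQ_i(\theta_i)+\lambda\sum_{i\ne j}\pi_{ij}\alpha_{ij}\qquad\text{subject to }\alpha_{ij}=0\text{ for }(j\to i)\notin\hat G. \tag{2}$$
Keeping pilot zeros at zero is the adaptive Lasso convention. The original estimator leaves off-diagonal pilot zeros free and unpenalized, and penalizes the diagonal. We call it the *unrestricted* estimator.

An estimate *fails at node $i$* if it has a false edge into $i$ or has $\tilde\nu_i=0$. Either event prevents it from having the support of $\theta^\star$.

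## 4 Theoretical Analysis

We let $n\to\infty$. The link, $L$, and the constants below are fixed.

**Assumption 1.** The link $g:[0,\infty)\to[0,\infty)$ is $C^2$ with $g'>0$. The graph $G^\star$ has bounded degrees and no self-loops. For some $c_0>0$, all $\nu_i^\star$ and all nonzero $\alpha^\star_{ij}$ lie in $[c_0,1/c_0]$, and all conditional probabilities in (1) lie in $[c_0,1-c_0]$.

Distances are measured in the undirected skeleton of $G^\star$.

**Assumption 2.** Two runs of (1) with the same $U$, started at time $t-h$ from all zeros and from all ones, differ at $(i,t)$ with probability at most $C_0\rho^h$. Balls of radius $h$ have at most $C_0\vartheta^h$ nodes. Here $\vartheta\ge1$ and $\rho\vartheta^8<1$.

Let $\mu_j=\mathbb Ey_t^{(j)}$. Define the odds $\omega_j=\mu_j/(1-\mu_j)$, their minimum $\omega$, and $r_j=\omega_j/\omega$.

**Assumption 3.** We have $T=n^{\beta+o(1)}$ with $\beta>0$, and $\max_jr_j\to r$. There is a set of $n^{1-o(1)}$ nodes on which $r_j=1+o(1)$ uniformly.

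Assumptions 1–3 hold throughout. Our first result does not require $G^\star$ to be acyclic.

**Theorem 1 (Recovery).** Let $\beta>\beta_L(r)$ and
$$\lambda=\frac{n}{\sqrt T\,\min(n,\sqrt T)^{L-1}}.$$
With probability tending to one, (2) has a unique solution, this solution has the support of $\theta^\star$, and $\|\tilde\theta-\theta^\star\|_\infty\le T^{-1/2+o(1)}$.

**Theorem 2 (Failure).** Let $G^\star$ be acyclic. With probability tending to one, the following hold for all $\lambda\ge0$ and all solutions of (2).

(a) Let $\beta<\beta_L(r)$, and let $u$ be a given node with $r_u\to r$. Suppose that $r(L-3)\le L-2$, or that $u$ is isolated in $G^\star$. Then the solution fails at $u$.

(b) If $\beta<2/(L-1)$, the solution fails at every node. If also $G^\star$ is empty, the estimated graph contains a directed cycle.

The condition $r(L-3)\le L-2$ always holds when $L=3$ or $r=1$. When it does not hold, we claim sharpness only for models with such an isolated node.

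**Theorem 3 (The restriction is needed).** Let $G^\star$ be acyclic and $\beta<2$. With probability tending to one, the unrestricted estimator fails at every node for every $\lambda\ge0$.

The proofs are in Appendix A.

**Remark (Interpretation of the exponent).** For $\beta<2$, put $k=\sqrt T$ and $p=k/n$. A typical false edge out of $j$ appears with probability about $p^{r_j}$. A false edge into the most frequent event is penalized only if a short return path exists. That event must have outgoing edges, which requires $np^r\gg1$. The expected number $k^{L-2}p^r$ of return paths must also be large. These requirements are the two terms of $\beta_L(r)$.

**Remark (The role of acyclicity).** Theorem 1 recovers true directed triangles as well as true DAGs. A cycle containing a true edge has $\delta(\mathcal C)$ of order one, while a cycle of false edges has $\delta(\mathcal C)\le T^{-1/2+o(1)}$. The penalty separates true edges from false ones through this difference in scale.

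## 5 Examples

Assumption 1 allows the linear, exponential and sigmoid links. Assumption 2 holds for every bounded-degree DAG of bounded depth, because the two runs agree once $h$ exceeds the depth.

More generally, induction on $h$ shows that one may take $\rho=\sup g'\cdot\max_i\sum_j\alpha^\star_{ij}$. This covers chains, rings and lattices whenever $\rho<1$, and all bounded-degree graphs when $\rho$ is small enough.

The table lists $\beta_L(r)$.

| | $L=3$ | $L=4$ | $L=5$ | $L=6$ |
|---|---|---|---|---|
| $r=1$ | 1 | 2/3 | 1/2 | 2/5 |
| $r=3/2$ | 6/5 | 6/7 | 2/3 | 2/3 |
| $r=2$ | 4/3 | 1 | 1 | 1 |
| $r=4$ | 8/5 | 3/2 | 3/2 | 3/2 |

For instance, let half the events have rate $0.2$ and half have rate $0.5$. Then $r=4$, and triangles need $n^{8/5+o(1)}$ observations. For $r\ge2$, cycles longer than four do not improve the worst-case exponent.

## 6 Conclusion

We found the sample-size exponent of convex cycle elimination. It depends only on the cycle length and the odds ratio of the event rates, and it is attained by a choice of $\lambda$ that does not use those rates. The results are asymptotic and concern memory depth one. We have not analyzed the critical window, or proved recovery when $\lambda$ is selected by an acyclicity criterion.

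## A Additional Technical Details

### A.1 Notation and decay of dependence

Put
$$\kappa=\sqrt{\log n/T},\qquad a=(1-\beta/2)_+,\qquad p=n^{-a},\qquad k=np,\qquad R=\lceil\sqrt{\log n}\rceil.$$
Two nodes are *near* if their distance is at most $R$, and *far* otherwise. Balls of radius $O(R)$ have $n^{o(1)}$ nodes.

"With overwhelming probability" (w.o.p.) means with probability at least $1-n^{-K}$ for any prescribed $K$, with constants allowed to depend on $K$. We freely intersect polynomially many such events, and all bounds are uniform over nodes. A bound valid for every fixed $\varepsilon>0$ remains valid when $\varepsilon\to0$ slowly enough.

Write $\langle\Phi,\Psi\rangle=T^{-1}\sum_{t=1}^T\Phi_t\Psi_t$, with norm $\|\cdot\|$, and $\operatorname{dev}\Phi=\langle\Phi,1\rangle-\mathbb E\Phi_0$. Define
$$x_t^j=y_{t-1}^{(j)}-\mu_j,\qquad f_t^i=w_t^\top\theta_i^\star,\qquad \xi_t^i=y_t^{(i)}-g(f_t^i),\qquad S_{ij}=\langle\xi^i,x^j\rangle.$$
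Let $\Sigma=\operatorname{Cov}(y_t)$, $\sigma_i^2=\mathbb E(\xi_t^i)^2$ and $\gamma_i=\sigma_i\kappa\sqrt{2a/\omega}$. Then
$$\frac{(\gamma_i\mu_j/\kappa)^2}{2\sigma_i^2\Sigma_{jj}}=ar_j. \tag{3}$$

Let $y_t^{[h]}$ be the result of starting (1) from zero at time $t-h$. It increases with $h$ to $y_t$. Its $i$-th coordinate differs from $y_t^{(i)}$ with probability at most $C_0\rho^h$, and depends only on the $U_s^{(l)}$ with $t-h<s\le t$ and $\operatorname{dist}(i,l)<h$.

An *observable* $\Phi_t$ is a uniformly bounded function of boundedly many coordinates of $y_t,y_{t-1},y_t^{[R]},y_{t-1}^{[R]}$. Truncation gives two bounds:

- Observables at time lag $h$ have covariance $O(\rho^h)$.
- Products of boundedly many observables, at arbitrary times, have covariance $O(\rho^{h/2})$ if their node sets are at distance $h$.

In particular, limits may be taken term by term in $V(\Phi,\Psi)=\sum_{t\in\mathbb Z}\operatorname{Cov}(\Phi_0,\Psi_t)$. We also have
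$$0\le\Sigma_{jl}\le\mu_l(1-\mu_j),\qquad \Sigma\succeq cI,\qquad \sum_l\Sigma_{jl}=O(1),\qquad \sum_{l\text{ far from }j}\Sigma_{jl}=o(1). \tag{4}$$
Non-negativity is Harris's (1960) inequality: decreasing functions of independent variables have non-negative covariance. The upper bound uses $\mathbb Ey^{(j)}y^{(l)}\le\mu_l$. The spectral bound follows from conditional independence given $y_{t-1}$.

The sequences $\xi^ix^j$ are martingale differences. Hence, for $j$ far from $i$ and $j'$ far from $i'$,
$$V(\xi^ix^j,\xi^{i'}x^{j'})=\mathbf 1\{i=i'\}\,\sigma_i^2\Sigma_{jj'}+o(1). \tag{5}$$

### A.2 Moderate deviations of the scores

We use Cramér's change of measure and Bernstein's blocking method.

**Lemma 1.** Let $Z$ be $T^{-1}$ times a sum of at most $T$ independent centered vectors of dimension $n^{o(1)}$, with entries bounded by a power of $\log n$. Suppose $\Gamma=T\operatorname{Cov}Z$ has bounded entries. For $\|s\|_1=O(1)$ and fixed $\eta>0$,
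$$\mathbb P(s^\top Z\ge z\kappa)\le n^{-z+s^\top\Gamma s/2+o(1)},$$
$$\mathbb P(\|Z-\kappa\Gamma s\|_\infty\le\eta\kappa)\ge n^{-s^\top\Gamma s/2-\eta\|s\|_1-o(1)}.$$

*Proof.* Since $T\kappa^3$ is polynomially small, Taylor expansion gives
$$\log\mathbb Ee^{T\kappa s^\top Z}=\tfrac12s^\top\Gamma s\log n+o(1).$$
Markov's inequality gives the first bound.

Now tilt the law by $e^{T\kappa s^\top Z}$. Apply the expansion with one coordinate of $s$ shifted by $\pm c\eta$, for a small constant $c$. Under the tilted law, that coordinate of $Z-\kappa\Gamma s$ then exceeds $\eta\kappa$ in absolute value with polynomially small probability. So the stated event has tilted probability $1-o(1)$. On it, the density of the tilted law is at most $n^{s^\top\Gamma s/2+\eta\|s\|_1+o(1)}$. ∎

**Lemma 2.** An observable satisfies $\operatorname{dev}\Phi=O(\kappa)$ w.o.p., and $\operatorname{dev}\Phi=o(\kappa)$ w.o.p. if $V(\Phi,\Phi)=o(1)$.

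Suppose boundedly many observables satisfy $V(\Phi_e,\Phi_e)\le v_e+o(1)$ with $v_e\asymp1$, and $V(\Phi_e,\Phi_{e'})=o(1)$ for $e\ne e'$. Then, for bounded $z_e\ge0$,
$$\mathbb P(\operatorname{dev}\Phi_e\ge z_e\kappa\text{ for all }e)\le n^{-\sum_ez_e^2/(2v_e)+o(1)}.$$

*Proof.* Let $M=\lceil\log^2n\rceil$. Replacing $y$ by $y^{[M]}$ changes the sample with superpolynomially small probability, and changes the means by superpolynomially small amounts. Divide time into blocks of length $M^2$, separated by gaps of length $2M$. The block sums are independent, and so are the gap sums.

For the centered gap sums, $\Gamma=O(1/M)$. By Lemma 1 with arbitrarily large $s$, they contribute $o(\kappa)$ w.o.p. An incomplete final block also contributes $o(\kappa)$. For the centered block sums, $\Gamma=V+o(1)$. Lemma 1 now gives all the claims, the last with $s_e=z_e/v_e$. ∎

For lower bounds we need independence between nodes. Fix nodes $u,u'$, possibly equal. Greedily choose a set $W$ of $n^{1-o(1)}$ nodes with $r_j=1+o(1)$, at distance more than $5R$ from one another and from $u,u'$. Let $\mathcal G$ be generated by the uniforms at nodes within distance $2R$ of $u$ or $u'$.

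Call $e=(j\to i)$ *eligible* if $j\in W\cup\{u\}$, $i\in W\cup\{u'\}$, $i\ne j$, and at least one endpoint is in $W$.

**Lemma 3.** Fix $\eta>0$ and bounded deterministic numbers $z_e$. There are events $A_e$, for eligible $e=(j\to i)$, each depending only on the uniforms within distance $2R$ of $i$ or $j$, such that the following hold w.o.p.

(a) $A_e$ implies $|S_{il}-z_e\kappa\Sigma_{jl}/\Sigma_{jj}|\le2\eta\kappa$ for all $l$ near $j$.

(b) For all sets $E$ of eligible edges of a given bounded size,
$$\mathbb P\Big(\bigcap_{e\in E}A_e\Bigm|\mathcal G\Big)=n^{-\sum_{e\in E}I_e+O(\eta)},\qquad I_e=\frac{z_e^2}{2\sigma_i^2\Sigma_{jj}}.$$

*Proof.* Obtain $\bar\xi^i,\bar x^l$ by substituting $y^{[R]}$ for $y$ and centering. Let $\bar S_{il}$ be $T^{-1}\sum_t\bar\xi^i_t\bar x^l_t$, summed over the blocks of Lemma 2. Define
$$A_e=\{|\bar S_{il}-z_e\kappa\Sigma_{jl}/\Sigma_{jj}|\le\eta\kappa\text{ for all }l\text{ near }j\}.$$
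The two factors $\bar\xi^i,\bar x^l$ use disjoint sets of uniforms. Thus $\xi^ix^l-\bar\xi^i\bar x^l$ is centered. Its second moment is $o(1)$, so its long-run variance $V$ is $o(1)$. Lemma 2 and its proof give $\bar S_{il}-S_{il}=o(\kappa)$, which proves (a).

Given $\mathcal G$, the blocks remain independent. They also remain centered, because one factor of each product is centered and independent of $\mathcal G$ and the other factor jointly.

Let $Z$ collect the $\bar S_{il}$ involved in $E$. Each entry of $T\operatorname{Cov}(Z\mid\mathcal G)$ is $T^{-1}$ times a sum of independent block terms of size $O(M^4)$. By Hoeffding's inequality, it is w.o.p. within $o(1)$ of its mean, which is given by (5) up to $o(1)$.

Apply Lemma 1 conditionally, with $s_{ij}=z_e/(\sigma_i^2\Sigma_{jj})$ for $e=(j\to i)\in E$ and all other entries zero. For such an edge and $l$ near $j$,
$$(\Gamma s)_{il}=z_e\Sigma_{jl}/\Sigma_{jj}+o(1),\qquad\text{and}\qquad \tfrac12s^\top\Gamma s=\sum_eI_e+o(1).$$
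This gives the lower bound in (b). The upper bound follows because $\bigcap_eA_e$ implies $s^\top Z\ge(2\sum_eI_e-O(\eta))\kappa$. ∎

Fix a node $i$ and let $D_t=g'(f_t^i)$. Call $b\in\mathbb R_+^n$ *diffuse* if $\|b\|_1=O(1)$ and $\|b\|_2^2=O(\kappa)$. By Cauchy–Schwarz, any $o(1/\kappa)$ coordinates of a diffuse vector have total mass $o(1)$. Call a diffuse vector *tight* if
$$\sum_lb_lS_{il}\ge\gamma_ib^\top\mu-o(\kappa).$$
Let $\mathcal F_i$ consist of $x^j$ and $Dx^j$ for all $j$ far from $i$. If $G^\star$ is acyclic, also include the indicators of the configurations of $y_{t-1}$ on the parents of $i$.

**Lemma 4.** The following hold w.o.p., simultaneously for all diffuse $b$.

(a) $\sum_lb_lS_{il}\le\gamma_ib^\top\mu+o(\kappa)$.

(b) If $b$ is tight, then $\sum_lb_l\operatorname{dev}(\psi x^l)=o(\kappa)$ for all $\psi\in\mathcal F_i$.

(c) If $\beta<2$ and $\varepsilon>0$ is small, there is a set $J$ of nodes far from $i$ with $|J|\kappa\to\infty$ and $-2\varepsilon\kappa\le S_{il}-\gamma_i\mu_l\le-\varepsilon\kappa$ for $l\in J$.

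*Proof.* Every $\psi\in\mathcal F_i$ satisfies $\mathbb E\xi_0^i\psi_t=o(1)$ for all $t$. For $x^j$ and $Dx^j$, this follows from spatial decay. For the indicators the expectation is zero, because in a DAG the parents of $i$ do not depend on $U^{(i)}$.

Fix $|\eta|\le1$ and let $\phi=\xi^i+\eta\psi$. For $l,l'$ far from the nodes of $\phi$,
$$V(\phi x^l,\phi x^{l'})=\sum_t\mathbb E[\phi_0\phi_t]\,\mathbb E[x_0^lx_t^{l'}]+o(1).$$
This is at most $(\sigma_i^2+C\eta^2)\Sigma_{ll}+o(1)$ if $l=l'$, and is $o(1)$ if $l,l'$ are far apart.

Call such an $l$ *exceptional* if $\operatorname{dev}(\phi x^l)>z\kappa\mu_l$, where $z=\sqrt{2a(\sigma_i^2+C\eta^2)/\omega}+\varepsilon$. By Lemma 2 there is $c\in(0,1-a)$ such that any $m$ pairwise far nodes are all exceptional with probability at most $n^{-m(a+2c)+o(1)}$.

If there were $n^{1-a-c}$ exceptional nodes, they would contain at least $(n^{1-a-c}/2)^m$ pairwise far ordered $m$-tuples. By Markov's inequality this has probability at most $n^{-mc+o(1)}$, and $m$ is arbitrary. Hence w.o.p. the exceptional nodes, together with those near the nodes of $\phi$, number $o(1/\kappa)$.

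These nodes carry $b$-mass $o(1)$, and all deviations are $O(\kappa)$. Letting $\varepsilon\to0$ gives
$$\sum_lb_lS_{il}+\eta\sum_lb_l\operatorname{dev}(\psi x^l)\le\gamma_ib^\top\mu+C\eta^2\kappa+o(\kappa).$$
Taking $\eta=0$ proves (a). Taking arbitrarily small $\eta$ of both signs proves (b).

For (c), apply Lemma 3 with $u=u'=i$ to the edges $l\to i$, $l\in W$. Take $z_e\kappa=\gamma_i\mu_l-\frac32\varepsilon\kappa$ and $\eta\ll\varepsilon$. Given $\mathcal G$, the events $A_e$ are independent. By (3), each has probability at least $n^{-a+c}$ for some $c>0$. Chernoff's bound shows that w.o.p. at least $n^{\beta/2+c/2}$ of them occur. ∎

Letting $\varepsilon\to0$ slowly in (c), the uniform probability vector $b^\circ$ on $J$ is tight and has $\|b^\circ\|_2^2=\|b^\circ\|_\infty=o(\kappa)$.

### A.3 The support of the pilot

Let $P$ be the parent set of $i$, and put $b_l=\hat\alpha_{il}\mathbf 1\{l\notin P\}$.

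**Proposition 1.** W.o.p. a pilot exists, and every pilot satisfies the following for all $i$.

(a) $\max_l|\hat\alpha_{il}-\alpha_{il}^\star|=O(\kappa)$, and $b$ is tight. If $\beta<2$, then $b^\top\mu=\nu_i^\star+o(1)$.

(b) If $j$ is far from $i$ and $\hat\alpha_{ij}>0$, then $S_{ij}\ge\gamma_i\mu_j-o(\kappa)$.

(c) Fix $\varepsilon\in(0,1)$ and then a sufficiently small $\eta>0$. Suppose $\operatorname{dist}(i,j)>2R$ and
$$|S_{il}-(\gamma_i\mu_j+\varepsilon\kappa)\Sigma_{jl}/\Sigma_{jj}|\le2\eta\kappa\quad\text{for all }l\text{ near }j.$$
Then $\hat\alpha_{ij}>0$.

*Proof.* We drop the index $i$ and set $x^0=1$. Write
$$\Delta_t=w_t^\top(\hat\theta-\theta^\star)=\sum_{l=0}^n\zeta_lx_t^l,\qquad \chi_t=g(f_t+\Delta_t)-g(f_t).$$
Thus $\zeta_l=\hat\alpha_l-\alpha_l^\star$ for $l\ge1$, and $\zeta_0=\hat\nu-\nu^\star+\sum_{l\ge1}\zeta_l\mu_l$.

*Step 1: localization.* First minimize over $\theta\ge0$ with $\|\theta\|_1\le B$, for a large constant $B$. Comparison with $\theta^\star$ and Lemma 2 give $c\|\Delta\|^2\le\langle\xi,\Delta\rangle=O(\kappa)$. Since the regressors are non-negative,
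$$\tfrac{c_0}2\|\hat\theta\|_1\le\langle f+\Delta,1\rangle\le\|\theta^\star\|_1+o(1).$$
So no minimizer has $\|\hat\theta\|_1=B$. By convexity, these minimizers are exactly the minimizers over the orthant. Expanding $\|\Delta\|^2$ and using Lemma 2 and (4) gives $\|\zeta\|_2^2=O(\kappa)$. In particular, $b$ is diffuse and $\hat\alpha_l>0$ on $P$.

Put $\hat\gamma=\langle\chi-\xi,1\rangle$. The optimality conditions give $\hat\gamma\ge0$ and
$$S_l-\langle x^l,\chi\rangle\le\hat\gamma\mu_l,\qquad\text{with equality if }\hat\alpha_l>0. \tag{6}$$

*Step 2: the multiplier.* We claim $\hat\gamma\ge\gamma-o(\kappa)$. This is trivial if $\beta\ge2$, since then $\gamma=0$. Otherwise let $X=\sum_lb_l^\circ x^l$. Lemma 4(b) gives
$$\|X\|^2=b^{\circ\top}\Sigma b^\circ+\sum_jb_j^\circ\sum_lb_l^\circ\operatorname{dev}(x^jx^l)=o(\kappa).$$
Since $\|\chi\|^2=O(\kappa)$, we get $\langle X,\chi\rangle=o(\kappa)$. Averaging (6) against $b^\circ$ proves the claim.

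Optimality also gives $\langle\xi-\chi,f+\Delta\rangle=0$ and $\langle\xi-\chi,f\rangle\le-\hat\gamma\nu^\star$. Moreover, $b^\top\mu=\nu^\star-\hat\nu+o(1)$. By Lemma 4(a),
$$c\|\Delta\|^2+\hat\gamma\nu^\star\le\langle\xi,\Delta\rangle=\sum_lb_lS_l+o(\kappa)\le\gamma b^\top\mu+o(\kappa)\le\gamma\nu^\star+o(\kappa).$$
By the claim, every inequality here is an equality up to $o(\kappa)$. Therefore $\|\Delta\|^2=o(\kappa)$, $\hat\gamma=\gamma+o(\kappa)$, and $b$ is tight. If $\beta<2$, then $\gamma\asymp\kappa$, and so $b^\top\mu=\nu^\star+o(1)$.

*Step 3: the entrywise bound.* Let $H_{jl}=\mathbb E[Dx^jx^l]$ for $0\le j,l\le n$, and let $d=\mathbb ED$. Then $H\succeq cI$. Taylor's formula gives
$$\langle x^j,\chi\rangle=(H\zeta)_j+\sum_l\zeta_l\operatorname{dev}(Dx^jx^l)+o(\kappa). \tag{7}$$
The sum is always $O(\kappa)$. For $j$ far from $i$ it is $o(\kappa)$, by Lemma 4(b) and because $\zeta_l=o(1)$ on $P\cup\{0\}$. From (6) and the definition of $\hat\gamma$, we get $(H\zeta)_j=O(\kappa)$ on the support of $\zeta$.

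For $j,l\ge1$, put $K_{jl}=H_{jl}-d\Sigma_{jl}=\mathbb E[(D-d)x^jx^l]$. Let $h$ be the larger of $\operatorname{dist}(i,j)$ and $\operatorname{dist}(i,l)$. One of the three centered factors is at distance at least $h/2-1$ from the other two, so $|K_{jl}|=O(\rho^{h/4})$. There are $O(\vartheta^{2h})$ pairs with a given finite $h$. By Assumption 2, the numbers
$$q_j=|H_{j0}|+\sum_{l\in P}\Sigma_{jl}+\sum_l|K_{jl}|$$
have bounded sum and are $o(1)$ for $j$ far from $i$. Hence $H$ has bounded absolute row sums, and
$$(H\zeta)_j=d(\Sigma b)_j+O(q_j\|\zeta\|_\infty),\qquad j\ge1. \tag{8}$$
Since $\Sigma$ and $b$ have non-negative entries, $b_j\le C\kappa+Cq_j\|\zeta\|_\infty$.

Let $\zeta''_j=\min(b_j,C\kappa)$ for $j\ge1$, let $\zeta_0''=0$, and put $\zeta'=\zeta-\zeta''$. Then $\zeta'$ is supported within the support of $\zeta$, and $\|\zeta'\|_1=O(\|\zeta\|_\infty)$. Thus
$$c\|\zeta'\|_2^2\le\zeta'^\top(H\zeta-H\zeta'')=O(\kappa\|\zeta\|_\infty).$$
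Since $\|\zeta\|_\infty\le C\kappa+\|\zeta'\|_2$, we obtain $\|\zeta\|_\infty=O(\kappa)$. This proves (a).

*Step 4: the support.* For $j$ far from $i$, (6)–(8) now give
$$S_j-\gamma\mu_j\le d(\Sigma b)_j+o(\kappa),\qquad\text{with equality up to }o(\kappa)\text{ if }b_j>0. \tag{9}$$
This proves (b).

For (c), put $v=db/\kappa$ and $s=\varepsilon/\Sigma_{jj}$. By (4), $\mu_j\Sigma_{jl}/\Sigma_{jj}\le\mu_l$, with equality at $l=j$. So (9) gives
$$(\Sigma v)_j\ge s\Sigma_{jj}-3\eta,\qquad (\Sigma v)_l\le s\Sigma_{jl}+3\eta\quad\text{for }l\text{ near }j\text{ with }v_l>0.$$
In particular, $v_l\le C(\Sigma_{jl}+\eta)$ for all $l$ near $j$.

Let $v'$ be the restriction of $v$ to those $l$ near $j$ with $\Sigma_{jl}\ge\eta$. There are $O(1/\eta)$ of them, including $j$, so $\|v'\|_1\le C$ uniformly in $\eta$. The discarded near coordinates are $O(\eta)$, and the far ones contribute $o(1)$ to $(\Sigma v)_j$. Hence $(\Sigma v')_j\ge s\Sigma_{jj}-C\eta$. With $\mathbf e_j$ the $j$-th basis vector,
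$$c\|v'-s\mathbf e_j\|_2^2\le\sum_lv_l'\big[(\Sigma v')_l-s\Sigma_{jl}\big]-s\big[(\Sigma v')_j-s\Sigma_{jj}\big]\le C\eta.$$
For $\eta\ll\varepsilon^2$, this forces $v_j>0$. ∎

### A.4 Short paths in the pilot graph

Let $G^+$ contain all near pairs, and the far pairs with $S_{ij}\ge\gamma_i\mu_j-\varepsilon_n\kappa$, where $\varepsilon_n\to0$ slowly. By Proposition 1(b), $\hat G\subset G^+$ w.o.p.

Let $E$ be a bounded set of far edges in which any two edges with the same head have far-apart tails. By (3), (5) and Lemma 2,
$$\mathbb P(E\subset G^+)\le n^{o(1)}\prod_{(j\to i)\in E}p^{r_j}. \tag{10}$$
For $a=0$ this is trivial.

**Proposition 2.** The following hold w.o.p. for all $u,u'$.

(a) For $\ell\le L$, the graph $G^+$ has at most $n^{o(1)}(1+k^\ell/n)$ directed paths of length $\ell$ from $u$ to $u'$. When $u=u'$, this counts cycles through $u$.

(b) If $\beta>\beta_L(r)$ and $u\ne u'$, then $\hat G$ has at least $k^{L-2}p^rn^{-o(1)}$ directed paths of length $L-1$ from $u$ to $u'$ that use only false edges.

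*Proof.* (a) We bound the $m$-th moment of the count by choosing $m$ paths in turn. A node is *old* if it is near $u$, $u'$, or a node of an earlier path. Charge a factor $p$ for each far edge that has an endpoint which is not old.

The charged edges satisfy the condition for (10). Indeed, two with the same head belong to different paths, and the tail of the later one is then not old.

Cut the current path at its old nodes, for which there are $n^{o(1)}$ choices. Consider a segment with $q\ge1$ interior nodes. If all its edges are near, it has $n^{o(1)}$ choices. Otherwise, fix the position of one far edge and grow the segment towards it from both ends. Each step has total weight at most $n^{o(1)}+np\le n^{o(1)}k$, and the fixed edge contributes $p$.

The segment therefore has total weight at most $n^{o(1)}(1+k^{q+1}/n)$. The product over segments is at most $n^{o(1)}(1+k^\ell/n)$. So the $m$-th moment is at most $n^{o(1)}(1+k^\ell/n)^m$. Markov's inequality with arbitrarily large $m$ proves (a).

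(b) The condition $\beta>\beta_L(r)$ is equivalent to
$$ar<1\qquad\text{and}\qquad ar<(L-2)(1-a). \tag{11}$$
Take constants $\eta\ll\varepsilon^2$ and $\varepsilon\ll\delta\ll1$. Apply Lemma 3 with $z_e\kappa=\gamma_i\mu_j+\varepsilon\kappa$, so that $I_e=ar_j+O(\varepsilon)$. By Proposition 1(c), w.o.p. every $e$ for which $A_e$ holds is a false edge of $\hat G$.

Form $n^{\delta-o(1)}$ disjoint groups in $W$, each consisting of $L-2$ layers of size $m=\lfloor n^{1-\delta}\rfloor$. In one group, let $N$ count the paths from $u$ through the successive layers to $u'$ on which every $A_e$ holds. Then
$$\mathbb E[N\mid\mathcal G]=(mp)^{L-2}p^{r_u}n^{O(\varepsilon)}.$$

Consider the pairs of paths that agree in a given set of $q$ layers and in no others. By Lemma 3, they contribute at most $n^{O(\varepsilon)}\mathbb E[N\mid\mathcal G]^2/F$ to the conditional second moment. Here $F$ is $m^q$ times one factor for each shared edge: $p^{r_u}$ for the first edge of the path, and $p$ for any other.

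We claim $F\ge1$. If all layers are shared, this follows from the second inequality in (11). Otherwise fix an unshared layer, and assign each shared edge to its endpoint closer to that layer. These endpoints are distinct shared interior nodes. The claim then follows from $mp\ge mp^{r_u}\ge1$, which holds by the first inequality in (11).

By the Paley–Zygmund inequality, $N\ge\frac12\mathbb E[N\mid\mathcal G]$ with conditional probability at least $n^{-O(\varepsilon)}$. The groups are conditionally independent and $\varepsilon\ll\delta$, so w.o.p. this happens in some group. Let $\delta\to0$. ∎

### A.5 Proofs of the theorems

**Proof of Theorem 1.** Here $\lambda=\kappa k^{1-L}n^{1+o(1)}$. Also $k^{L-1}\ge n$, because $\beta>\beta_L(r)\ge2/(L-1)$.

By Proposition 1(a), all true edges are in $\hat G$. A cycle containing one has $\delta(\mathcal C)\ge c_0/2$, since $\delta(\mathcal C)$ is at least the largest weight on $\mathcal C$. A short cycle of false edges has $\delta(\mathcal C)=O(\kappa)$. Applying Proposition 2 to return paths gives
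$$\lambda\pi_{ij}\le\kappa n^{o(1)}\ \text{ on true edges},\qquad \lambda\pi_{ij}\ge\frac{np^r}{k}n^{-o(1)}\ge\kappa n^{1-ar-o(1)}\ \text{ on false edges of }\hat G.$$

Problem (2) separates over nodes. Restrict the problem for node $i$ to the intercept and the true parents. In a fixed neighborhood of $\theta_i^\star$ the loss is strongly convex, and its gradient at $\theta_i^\star$ is $O(\kappa)$. The restricted penalized problem therefore has a unique minimizer within $\kappa n^{o(1)}$ of $\theta_i^\star$, and all its coordinates are positive.

At this point, every other partial derivative of $Q_i$ is at most $\kappa n^{o(1)}$ in absolute value. Since $ar<1$, the penalized derivative is strictly positive on every false edge of $\hat G$. By convexity, this point is the unique solution for node $i$. ∎

The negative results share one obstruction.

**Lemma 5.** Let $G^\star$ be acyclic and $\beta<2$. W.o.p. the following holds for both the restricted and the unrestricted estimator. Suppose $b$ is tight for node $i$, with $b^\top\mu\ge c$ and $\|b\|_\infty=O(\kappa)$. Suppose it is supported on nodes $l$ far from $i$ whose coefficients $\alpha_{il}$ are free and unpenalized. Then every solution fails at $i$, for every $\lambda$.

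*Proof.* Suppose a solution has no false edge into $i$ and has $\tilde\nu_i>0$. Its residual is $\xi^i+\psi$, where $\psi$ is a function of the parents' previous states. The residual has empirical mean zero, since $\tilde\nu_i>0$.

The fitted means are non-negative and average to at most one. Each parent configuration has empirical frequency bounded below. So $\psi$ is a combination of the indicators in $\mathcal F_i$ with bounded coefficients. Below, $\operatorname{dev}$ and $\operatorname{Cov}$ are applied with these coefficients held fixed.

Optimality gives $\langle\xi^i+\psi,x^l\rangle\le0$ on the support of $b$. Hence
$$0\ge\sum_lb_lS_{il}+\sum_lb_l\operatorname{dev}(\psi x^l)+\sum_lb_l\operatorname{Cov}(\psi,x^l).$$
The first sum is at least $c\gamma_i-o(\kappa)$. The second is $o(\kappa)$ by Lemma 4(b). The third is $o(\kappa)$, because $\|b\|_\infty=O(\kappa)$ and the absolute covariances with far nodes sum to $o(1)$. Since $\gamma_i\asymp\kappa$, this is a contradiction. ∎

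**Proof of Theorem 2.** Both parts have $\beta<2$. Suppose a node lies on $o(1/\kappa)$ cycles of $\hat G$ of length at most $L$. From its vector $b$ in Proposition 1, delete the near coordinates and the penalized ones. This removes mass $o(1)$, so the remainder satisfies the hypotheses of Lemma 5, and the solution fails at that node. It remains to count cycles.

(a) First let $r(L-3)\le L-2$. Then
$$\beta<\beta_L(r)=\frac{2r}{r+L-2}\le\frac2{L-2}.$$
Consider the short cycles of $G^+$ that leave $u$ by a far edge. Tracing them backwards from $u$ and using (10), their expected number is at most $n^{o(1)}p^rk^{L-1}$. The cycles that leave $u$ by a near edge number at most $n^{o(1)}(1+k^{L-1}/n)$, by Proposition 2(a).

By the displayed inequalities, both bounds are at most $kn^{-c}$ for some $c>0$. Markov's inequality gives $o(1/\kappa)$ cycles with probability tending to one.

Otherwise $\beta_L(r)=2-2/r$ and $u$ is isolated, so every other node is far from $u$. Its expected out-degree in $G^+$ is at most $n^{1-ar+o(1)}=o(1)$. With probability tending to one, it lies on no cycle.

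(b) By Proposition 2(a), every node lies on at most $n^{o(1)}(1+k^L/n)=o(1/\kappa)$ short cycles. So the solution fails at every node.

Now let $G^\star$ be empty. A node with no estimated incoming edge has $\tilde\nu_i>0$, because its empirical rate exceeds $g(0)$. Failure therefore means that every node has an incoming edge. Following such edges backwards produces a directed cycle. ∎

**Proof of Theorem 3.** In Lemma 4(c), let $\varepsilon\to0$ slowly enough that $\varepsilon\kappa$ exceeds the error in Proposition 1(b). Then $\hat\alpha_{il}=0$ for all $l\in J$. These coefficients are free and unpenalized in the unrestricted problem. Apply Lemma 5 to $b^\circ$, for each $i$. ∎
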